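# The price of the Euclidean inner product in the Rational-Arnoldi-Tikhonov method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rational-Arnoldi-Tikhonov method of Brezinski, Novati and Redivo-Zaglia runs the Arnoldi algorithm in the Euclidean inner product on a matrix that is self-adjoint in a different one. Every second iterate may then fail to exist. We ask whether the method regularizes nevertheless. We assume exact arithmetic, nonsingular coefficient and regularization matrices, and a shift not smaller than the a-priori Tikhonov parameter. For solutions with bounded penalty term, the best iterate is shown to be within a factor $O(\chi)$ of the optimal worst-case error. Here $\chi$ is an explicit index of the two matrices, bounded independently of the dimension under the usual Hilbert scale condition. The discrepancy principle with a fixed threshold gives the factor $\exp(O(\chi^2))$ for corrected iterates, and also for the original ones under a further lower bound on the shift. Examples show that neither order can be improved.

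## 1 Introduction

Let $Ax=b$ be an ill-conditioned linear system whose right hand side is only known through
$$\tilde b=b+e_b,\qquad \|e_b\|\le\delta .$$
Throughout, $A\in\mathbb R^{N\times N}$ and the regularization matrix $H\in\mathbb R^{N\times N}$ are nonsingular, $\|\cdot\|$ is the Euclidean norm, $\kappa(\cdot)$ is the condition number, and arithmetic is exact. For $\lambda>0$ put
$$Z_\lambda=(A^TA+\lambda H^TH)^{-1},\qquad Q=Z_\lambda H^TH,\qquad v=(H^TH)^{-1}A^T\tilde b .$$
Then $Qv$ is the Tikhonov solution, while $A^{-1}\tilde b=f(Q)v$ with $f(z)=z/(1-\lambda z)$. The Rational-Arnoldi-Tikhonov (RAT) method [2] approximates $f(Q)v$ by the Arnoldi algorithm and stops early; see [11] for a related scheme. In the experiments of [2], its best iterate is accurate for values of $\lambda$ spanning several orders of magnitude.

The matrix $Q$ is self-adjoint for the inner product defined by $H^TH$, but RAT orthogonalizes in the Euclidean one. The pole $1/\lambda$ can therefore lie in the field of values of $Q$, and can even be a Ritz value at every second step. The error analysis of [2] does not apply in that situation. Is RAT still a regularization method, and what does its inner product cost?

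The regularization theory of conjugate gradients goes back to Nemirovskii [10]; see also [5], and [7] for a comparison with linear methods in the prediction norm. Grimm [4] extended this theory to the subspace that RAT uses when $H=I$, and Kindermann [8] to variable shifts. Both take the least squares approximation in the subspace and rely on residual functions with real zeros, a property that RAT lacks.

General results on Krylov methods do not settle the question either. A change of inner product can produce an arbitrary GMRES convergence curve, and the standard comparison of residuals loses a factor $\kappa(H)$ [9]. This factor is of order $N^2$ for the second difference matrix used in [2]. Passing to Galerkin residuals loses a further $\sqrt{m+1}$ after $m$ steps [3], and passing to errors loses a condition number.

We show that the relevant quantity is instead
$$\chi_\alpha=\max\Big\{1,\ \|Z_\alpha\|^{1/2}\|Y_\alpha\|^{1/2}\Big\},\qquad Y_\alpha=\Big((A^TA)^{-1}+(\alpha H^TH)^{-1}\Big)^{-1}. \tag{1}$$
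It compares the parallel sum [1] of the two terms of the Tikhonov matrix with their ordinary sum. To describe the results, suppose that $\|Hx\|\le E$. No method can then guarantee an error smaller than
$$\omega(\delta,E)=\max\{\|u\|:\ \|Au\|\le\delta,\ \|Hu\|\le E\},$$
because $u$ and $-u$ are both compatible with zero data. Let $\alpha=\delta^2/E^2$, $\lambda\ge\alpha$ and $\chi=\sup_{0<\beta\le\alpha}\chi_\beta$. With an absolute constant $C$, we prove the following.

- One of the first $C\sqrt{\lambda/\alpha}$ iterates has error at most $C\chi_\alpha\,\omega(\delta,E)$.
- The discrepancy principle with threshold $\tau\delta$, $\tau>1$, gives error at most $C\tau\exp\big(C\chi^2/(\tau-1)^2\big)\,\omega(\delta,E)$. This holds for corrected iterates that require no extra linear solve. It holds for the RAT iterates themselves if $\lambda$ also satisfies (20) below.
- The linear growth in the first bound cannot be improved. For fixed $\tau$, neither can the exponential growth in $\chi^2$ in the second.

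Under the link condition of regularization in Hilbert scales, $\chi$ is bounded by the ratio of the link constants. RAT is then order optimal, uniformly in $N$ and in the admissible $\lambda$.

Section 2 describes the iterates and proves an averaging inequality for them. Section 3 contains the error analysis, which also covers smoother solutions, and Section 4 treats the stopping rule. Section 5 discusses the choice of $H$ and $\lambda$. The lower bounds are proved in Section 6.

## 2 The Arnoldi method for $f(Q)v$

We leave aside the trivial case $\tilde b=0$ and write
$$\tilde x=A^{-1}\tilde b,\qquad B=(H^TH)^{-1}A^TA,\qquad S=\lambda(I-\lambda Q)=B(I+B/\lambda)^{-1},$$
so that $v=B\tilde x$ and $Q=(B+\lambda I)^{-1}$. Let $V_m=[v_1,\dots,v_m]$ be the Arnoldi basis of $K_m(Q,v)=K_m(S,v)$, and let $d$ be the largest dimension of these subspaces. With $Q_m=V_m^TQV_m$, the RAT iterate is
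$$x_m=\|v\|V_mf(Q_m)e_1,\qquad 1\le m\le d .$$
We call step $m$ *regular* if $I-\lambda Q_m$ is nonsingular. At the other steps $x_m$ is undefined, but the Arnoldi algorithm continues.

We also use the *corrected iterate*
$$\hat x_m=Z_\lambda(A^T\tilde b+\lambda H^THx_m)=Q(v+\lambda x_m).$$
Like the corrected approximations of [12], it comes from quantities already computed, here $QV_m$. Step $0$ is regular by convention, with $x_0=\hat x_0=0$.

Since $1+\lambda f(z)=(1-\lambda z)^{-1}$, the vector $y_m=x_m+v/\lambda$, $m\ge1$, is the Galerkin approximation to the solution of $Sy=v$ in $K_m(S,v)$. Denote by $\Pi_m$ the polynomials in $s$ of degree at most $m$, with $\Pi_{-1}=\{0\}$. Then $v-Sy_m=P_m(S)v$ for some $P_m\in\Pi_m$ with $P_m(0)=1$. From $\hat x_m=\lambda Qy_m$ we obtain
$$\tilde x-\hat x_m=P_m(S)\tilde x,\qquad \hat x_m-x_m=\lambda^{-1}P_m(S)v=BQ(\tilde x-x_m). \tag{2}$$
The first identity also holds for $m=0$, with $P_0=1$.

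For $m<d$ write $v_{m+1}=\pi_m(S)v$ with $\pi_m\in\Pi_m$. This polynomial is a multiple of the characteristic polynomial of $V_m^TSV_m$. Hence $m$ is regular exactly when $\pi_m(0)\neq0$, and then $P_m=\pi_m/\pi_m(0)$. Step $d$ is regular, with $P_d(S)v=0$ and $x_d=\hat x_d=\tilde x$.

Put $\|g\|_v=\|g(S)v\|$. This is a norm on $\Pi_{d-1}$ and on $s\Pi_{d-1}$. The next result extends the argument that Chen and Meurant [3] use for residual norms.

**Proposition 1.** *Let $1\le M\le d$ and let $[\,\cdot\,]$ be an inner product norm on $s\Pi_{M-1}$. Put $\mathcal T=\sum_j[g_j]^2$, where $g_1,\dots,g_M$ is any $\|\cdot\|_v$-orthonormal basis of this space. For every $P\in\Pi_M$ with $P(0)=1$ there is a regular step $m\le M$ such that*
$$[P_m-P]^2\le\mathcal T\,\|P\|_v^2 .$$

**Proof.** We have $[g]^2\le\mathcal T\|g\|_v^2$ on $s\Pi_{M-1}$. If $M=d$, we can therefore take $m=d$.

If $M<d$, set
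$$\Gamma=\Big(\sum_{m=0}^M\pi_m(0)^2\Big)^{-1},\qquad P^*=\Gamma\sum_{m=0}^M\pi_m(0)\pi_m .$$
Then $P^*(0)=1$, $\|P^*\|_v^2=\Gamma$, and $P^*$ is orthogonal to $s\Pi_{M-1}$. In particular $\|P^*-P\|_v^2=\|P\|_v^2-\Gamma$.

Compute the trace of the quadratic form $g\mapsto[g-g(0)P]^2$ on $\Pi_M$ in the two orthonormal bases $\{\pi_m\}$ and $\{g_1,\dots,g_M,P^*/\sqrt\Gamma\}$. This gives
$$\sum_{m=0}^M[\pi_m-\pi_m(0)P]^2=\mathcal T+\frac{[P^*-P]^2}{\Gamma}\le\frac{\mathcal T\|P\|_v^2}{\Gamma}.$$
A regular step contributes $\pi_m(0)^2[P_m-P]^2$ to the left hand side, and these weights $\pi_m(0)^2$ sum to $1/\Gamma$. ∎

## 3 Error analysis

For $\alpha>0$ let $\|u\|_\alpha^2=\|Au\|^2+\alpha\|Hu\|^2$, so that
$$\|u\|\le\|Z_\alpha\|^{1/2}\|u\|_\alpha . \tag{3}$$
The matrix $B$ has positive eigenvalues $t_i$, and eigenvectors $u_i$ for which the vectors $Au_i$ are orthonormal and the vectors $Hu_i$ are orthogonal, with $\|Hu_i\|^2=1/t_i$. Let $\mu$ be the measure that places the mass $(\tilde b^TAu_i)^2$ at $t_i$ for each $i$. It has $d$ support points, and
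$$\|Ag(B)\tilde x\|^2=\int g^2d\mu,\qquad \|Hg(B)\tilde x\|^2=\int g^2t^{-1}d\mu .$$

We compare RAT with the iterated Tikhonov solutions
$$x_{\alpha,n}=\tilde x-(I+B/\alpha)^{-n}\tilde x .$$
Fix an integer $n\ge1$ and put
$$\eta_\alpha^2=\alpha\|H(x_{\alpha,n}-x_{\alpha,n-1})\|^2=\int\frac t\alpha\Big(1+\frac t\alpha\Big)^{-2n}d\mu .$$
In this section and the next, $C$ denotes constants that depend only on $n$.

Let $\alpha\le\lambda$. Replacing $(H,\lambda)$ by $(\sqrt\alpha H,\lambda/\alpha)$ does not change the iterates. Neither does multiplying $A$, $H$ and $\tilde b$ by a common factor. For the proof of Theorem 4 we may thus assume
$$\alpha=1\le\lambda,\qquad\|Z_\alpha\|=1,$$
and we abbreviate $\eta=\eta_\alpha$.

Introduce
$$s=\frac t{1+t/\lambda},\qquad\zeta=1-\frac s\lambda,\qquad\phi=(1+t)^{-n},\qquad d\nu=s\,d\mu ,$$
and regard functions of $t$ also as functions of $s\in[0,\lambda)$. Then $s=\zeta t$ and $1\le\zeta+s=\zeta(1+t)\le1+s$. Besides the $L^2$ norms $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$, we use $\|g\|_*^2=\int g^2(1+1/t)\,d\mu$. By (2) and direct computation,
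$$\|\tilde b-A\hat x_m\|=\|P_m\|_\mu,\qquad\|\hat x_m-x_{\alpha,n}\|_\alpha=\|P_m-\phi\|_*, \tag{4}$$
$$\|sg\|_*^2=\int g^2(\zeta+s)\,d\nu . \tag{5}$$

The norm $\|\cdot\|_v$ is not in general given by a measure. All that we use about it is
$$\chi_\alpha^{-2}\int g^2\frac{t^2}{1+t}\,d\mu\le\|g\|_v^2\le\int g^2\,t(1+t)\,d\mu . \tag{6}$$
The upper bound is (3). For the lower bound, note that $Y_\alpha=A^TA(I+B)^{-1}$, so the integral on the left equals $u^TY_\alpha u$ with $u=g(S)v$. The upper bound gives in particular
$$\|\zeta g\|_v\le\|sg\|_* . \tag{7}$$

Set $R=n+2$ and $\varepsilon=1/(4R)$. Split each function as $g=g^-+g^+$, where $g^-$ is supported on $t\le\varepsilon$ and $g^+$ on $t>\varepsilon$. From (6) and $(1+\varepsilon)^{2n}\le2$ we get
$$\|g^+\|_*\le C\|g^+\|_\mu\le C\chi_\alpha\|g\|_v,\qquad\|\phi^+\|_*\le C\eta,\qquad\nu\{t\le\varepsilon\}\le\int_{t\le\varepsilon}t\,d\mu\le2\eta^2 . \tag{8}$$

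For $0\le k\le d$ let $p_k$ be the $k$-th orthogonal polynomial of $\nu$ in the variable $s$, normalized by $p_k(0)=1$. Denote its zeros by $\theta_1<\dots<\theta_k$. They lie in $(0,\lambda)$. Define
$$\rho_k=\sum_{j=1}^k\frac1{\theta_j},\qquad\gamma_k=\min\{\|P\|_v:\ P\in\Pi_k,\ P(0)=1\},\qquad\mathcal T_k=\sum_{j=1}^k\|g_j\|_*^2,$$
where $g_1,\dots,g_k$ is a $\|\cdot\|_v$-orthonormal basis of $s\Pi_{k-1}$. The use of $\rho_k$ and of a spectral splitting comes from [5, 10]. Here, however, the $p_k$ are only auxiliary and are not the residual polynomials of the method.

**Proposition 2.** *Let $0\le k\le d$ and $\rho_k\le R$. Then:*

1. *$\|P-\phi\|_*\le C(\|P^+\|_\mu+\eta)$ for every $P\in\Pi_k$ with $P(0)=1$.*
2. *$\mathcal T_k\le C\chi_\alpha^2$.*
3. *If moreover $\gamma_k\ge8\eta$, then $k<d$ and $\mathcal T_{k+1}\le C\chi_\alpha^2$.*

**Proof.** By Gaussian quadrature, the normalized Lagrange polynomials at the nodes $\theta_j$ form a $\nu$-orthonormal basis of $\Pi_{k-1}$. If $q\in\Pi_{k-1}$ has coordinates $a_j$ in this basis, then
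$$\|q\|_\nu^2=\sum a_j^2,\qquad\int sq^2d\nu=\sum\theta_ja_j^2,\qquad\int s^2q^2d\nu\ge\sum\theta_j^2a_j^2, \tag{9}$$
the last by Bessel's inequality. Moreover $\theta_j\ge1/R$. On $t\le\varepsilon$, both $p_k$ and $\phi$ lie in $[1-Rt,1]$.

*Part 1.* Write $P=p_k+sq$ with $q\in\Pi_{k-1}$, and put $X=\|sq\|_\mu$. By (9), $\|q\|_\nu^2\le RX^2$. Orthogonality gives $X^2=\int Pq\,d\nu$. Splitting this integral and using (8),
$$X^2=\int_{t>\varepsilon}P\,sq\,d\mu+\int_{t\le\varepsilon}(p_kq+sq^2)\,d\nu\le\|P^+\|_\mu X+\sqrt{2R}\,\eta X+\tfrac14X^2 .$$
Hence, by (5), $\|sq\|_*\le\sqrt{R+1}\,X\le C(\|P^+\|_\mu+\eta)$. Since $|p_k-\phi|\le Rt$ on $t\le\varepsilon$, (8) also gives $\|(p_k-\phi)^-\|_*\le C\eta$. The claim now follows from (8) and
$$P-\phi=(sq)^-+(p_k-\phi)^-+P^+-\phi^+ .$$

*Part 2.* For $q\in\Pi_{k-1}$, (9), (6) and $s\le t$ give
$$\sum\theta_j^2a_j^2\le\varepsilon^2\sum a_j^2+\int_{t>\varepsilon}(sq)^2s\,d\mu\le\tfrac1{16}\sum\theta_j^2a_j^2+C\chi_\alpha^2\|sq\|_v^2 .$$
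Thus $\sum\theta_j^2a_j^2\le C\chi_\alpha^2\|sq\|_v^2$. By (5), $\|sq\|_*^2\le\sum(1+\theta_j)a_j^2$. As $\mathcal T_k$ is the trace of the form $\|sq\|_*^2$ relative to the form $\|sq\|_v^2$,
$$\mathcal T_k\le C\chi_\alpha^2\sum_j\frac{1+\theta_j}{\theta_j^2}\le C\chi_\alpha^2(R^2+R).$$

*Part 3.* We have $k<d$ because $\gamma_d=0<\eta$. Let $q\in\Pi_k$ and write $q=q(0)p_k+sq_1$ with $q_1\in\Pi_{k-1}$. Then $\int qq_1d\nu=\int sq_1^2d\nu\ge\|q_1\|_\nu^2/R$, so
$$\|q_1\|_\nu\le R\|q\|_\nu\le R\|sq\|_* .$$
From $q=\zeta q+sq/\lambda$ and (7),
$$8\eta\,|q(0)|\le\|q\|_v\le\|sq\|_*+\|sq\|_v .$$
Consequently
$$\|q^-\|_\nu\le\sqrt2\,\eta|q(0)|+\varepsilon\|q_1\|_\nu\le\tfrac12\|sq\|_*+\tfrac14\|sq\|_v .$$
By (5) and (8), $\|sq\|_*\le\frac32\|q^-\|_\nu+C\chi_\alpha\|sq\|_v$. Combining the last two inequalities yields $\|sq\|_*\le C\chi_\alpha\|sq\|_v$. The vector that completes an orthonormal basis of $s\Pi_{k-1}$ to one of $s\Pi_k$ therefore adds at most $C\chi_\alpha^2$ to $\mathcal T_k$. ∎

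The sequence $\rho_k$ may jump from below $R$ to an arbitrarily large value in one step. The next result handles this case.

**Proposition 3.** *If $1\le k\le d$ and $\rho_k>R$, there is $g\in\Pi_{k-1}$ with $g(0)=1$ and $\|sg\|_*\le3\eta$. In particular $\gamma_k\le\|\zeta g\|_v\le3\eta$.*

**Proof.** Take $g(s)=\prod_{j\ge2}(1-s/\theta_j)$. Let $t_*$ be the value of $t$ corresponding to $s=\theta_1$, and let $\sigma$ be the Gaussian weight at $\theta_1$. Two applications of Bernoulli's inequality give
$$1-\frac{\theta_1}{\theta_j}\le\Big(1-\frac{\theta_1}\lambda\Big)^{\lambda/\theta_j}=\Big(1+\frac{t_*}\lambda\Big)^{-\lambda/\theta_j}\le(1+t_*)^{-1/\theta_j}.$$
Since $1/\theta_1\le1+1/t_*$ and $(1+t_*)^{1/t_*}\le3$, we get $0<g(\theta_1)\le3(1+t_*)^{1-\rho_k}$. The integrand in (5) has degree at most $2k-1$, so Gaussian quadrature is exact for it, and
$$\|sg\|_*^2\le9\sigma(1+t_*)^{3-2\rho_k}. \tag{10}$$

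On the other hand, $\eta^2=\int F\,d\nu$ with
$$F(s)=(1-s/\lambda)^{2n-1}\big(1+(1-1/\lambda)s\big)^{-2n}.$$
This function is completely monotone on $(0,\lambda)$. Thus $F\ge0$ and $F^{(2k)}\ge0$, and the Gaussian rule underestimates the integral. Hence
$$\eta^2\ge\sigma F(\theta_1)\ge\sigma(1+t_*)^{-2n}.$$
Together with (10) and $\rho_k>n+2$, this proves the first claim. The second follows from (7). ∎

We state the main estimate without the normalization.

**Theorem 4.** *Let $n\ge1$ and $0<\alpha\le\lambda$. There is a regular step $m\le(n+1)\lceil\sqrt{\lambda/\alpha}\,\rceil$ such that*
$$\|\hat x_m-x_{\alpha,n}\|_\alpha\le C\chi_\alpha\eta_\alpha, \tag{11}$$
$$\|x_m-\hat x_m\|\le C(\alpha/\lambda)^{3/4}\|Z_\alpha\|^{1/2}\eta_\alpha, \tag{12}$$
*and such that every regular step $j<m$ satisfies*
$$\|\hat x_j-x_{\alpha,n}\|_\alpha\le C\big(\|\tilde b-A\hat x_j\|+\eta_\alpha\big). \tag{13}$$
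*The constant $C$ depends only on $n$.*

**Proof.** Normalize as above, and let $M\le d$ be the first index with $\gamma_M\le2^{n+2}\eta$.

To bound $M$, put $l=\lceil\sqrt\lambda\,\rceil$ and consider the Fejér polynomial
$$G(s)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^2,\qquad s=\lambda\sin^2\vartheta .$$
It has degree $l-1$ and satisfies $0\le G\le\min\{1,1/s\}\le2/(\zeta+s)$, so $\zeta G\le2/(1+t)$. By (6), $\|(\zeta G)^{n+1}\|_v\le2^{n+1}\eta$. Therefore $M\le(n+1)l$.

For $k<M$ we have $\gamma_k>8\eta$, and hence $\rho_k\le R$ by Proposition 3. Part 1 of Proposition 2 and (4) then give (13) for all regular $j<M$.

We claim that there is $P\in\Pi_M$ with $P(0)=1$ such that
$$\|P\|_v\le C\eta,\qquad\|P-\phi\|_*\le C\chi_\alpha\eta,\qquad\text{and that}\qquad\mathcal T_M\le C\chi_\alpha^2 . \tag{14}$$
If $\rho_M\le R$, take the minimizer defining $\gamma_M$, and use (8) and Parts 1 and 2 of Proposition 2.

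If $\rho_M>R$, then $M\ge1$, and Part 3 with $k=M-1$ bounds $\mathcal T_M$. Take $g\in\Pi_{M-1}$ from Proposition 3 and put $P=\zeta g$, so that $\|P\|_v\le3\eta$. Since $s\ge\varepsilon/(1+\varepsilon)$ for $t>\varepsilon$, we have $\|g^+\|_\mu\le C\|sg\|_*\le C\eta$. Part 1 with $k=M-1$ gives $\|g-\phi\|_*\le C\eta$, and $\|P-g\|_*=\|sg\|_*/\lambda\le3\eta$. This proves (14).

If $M=0$, then $P=P_0$ and we take $m=0$. Otherwise apply Proposition 1 with
$$[g]^2=\chi_\alpha^{-2}\|g\|_*^2+M^{-1}\|g\|_v^2,$$
for which $\mathcal T=\chi_\alpha^{-2}\mathcal T_M+1\le C$. With (14), we obtain a regular $m\le M$ such that
$$\|P_m-\phi\|_*\le C\chi_\alpha\eta,\qquad\|P_m\|_v\le C\sqrt M\,\eta\le C\lambda^{1/4}\eta .$$
By (4) and (2), these are (11) and (12). ∎

We now assume a source condition and fix $\alpha$ accordingly:
$$x=B^ru,\quad\|Hu\|\le E,\quad r\ge0,\qquad\alpha=(\delta/E)^{2/(2r+1)},\qquad\delta,E>0 . \tag{15}$$

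**Theorem 5.** *Assume (15) and $\lambda\ge\alpha$. There is a regular step $m\le C\sqrt{\lambda/\alpha}$ such that*
$$\|x_m-x\|\le C\chi_\alpha\|Z_\alpha\|^{1/2}\delta, \tag{16}$$
*where $C$ depends only on $r$. For $r=0$ we have $\|Z_\alpha\|^{1/2}\delta\le\omega(\delta,E)$.*

**Proof.** Take $n=\lceil r\rceil+1$, let $0<\beta\le\alpha$, and put $\phi_\beta(t)=(1+t/\beta)^{-n}$. Then
$$x_{\beta,n}-x=(I-\phi_\beta(B))A^{-1}e_b-\phi_\beta(B)B^ru .$$
We have $(1-\phi_\beta)^2(1+\beta/t)\le n$ and $t^r(t+\beta)^{1/2}\phi_\beta\le\beta^{r+1/2}$. Expansion in the vectors $u_i$ therefore gives
$$\|x_{\beta,n}-x\|_\beta\le(\sqrt n+1)\delta . \tag{17}$$
Put $\Psi(\beta)=\int(1+t/\beta)^{1-2n}d\mu$. Since $t^{r+1/2}(1+t/\beta)^{1/2-n}\le\beta^{r+1/2}$, we find in the same way
$$\max\{\eta_\beta,\ \|\tilde b-Ax_{\beta,n}\|\}\le\Psi(\beta)^{1/2}\le\delta\big(1+\sqrt{\beta/\alpha}\,\big). \tag{18}$$
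Now (16) follows from (3), (11), (12), (17) and (18) with $\beta=\alpha$.

For the last assertion, take a vector with $\|\cdot\|_\alpha$-norm $\delta$ that gives equality in (3). When $\alpha=\delta^2/E^2$, it is admissible in the definition of $\omega(\delta,E)$. ∎

**Remark 6.** For $H=I$ we have $\chi_\alpha=1$ and $\|Z_\alpha\|\le1/\alpha$. Then (16) is the classical rate $\delta^{2r/(2r+1)}E^{1/(2r+1)}$ for every $r$, so RAT does not share the saturation of Tikhonov regularization.

## 4 An a-posteriori stopping rule

Theorem 5 does not identify the good step. We now show that the discrepancy principle finds one, although the residuals need not decrease monotonically.

**Theorem 7.** *Assume (15) and $\lambda\ge\alpha$. Let $\tau>1$ and $\chi=\sup_{0<\beta\le\alpha}\chi_\beta$, and let $j$ be the first regular step with $\|\tilde b-A\hat x_j\|\le\tau\delta$. Then*
$$\|Z_\alpha\|^{-1/2}\|\hat x_j-x\|\le\|\hat x_j-x\|_\alpha\le C\tau\exp\Big(\frac{C\chi^2}{(\tau-1)^2}\Big)\,\delta, \tag{19}$$
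*where $C$ depends only on $r$. If in addition*
$$\lambda\ge\alpha\big(\|A\|^2\|Z_\alpha\|\big)^{2/3}, \tag{20}$$
*the same holds with $x_j$ in place of $\hat x_j$, both in the stopping rule and in (19).*

**Proof.** Keep $n$ and $\Psi$ from the previous proof. For $\beta\le\alpha$ let $m=m(\beta)$ be the step given by Theorem 4 with $\beta$ in place of $\alpha$. Write $x'_m$ for the monitored iterate, $\hat x_m$ or $x_m$.

The function $\beta\|Z_\beta\|$ is nondecreasing. Under (20), inequality (12) therefore gives $\|A(x_m-\hat x_m)\|\le C\eta_\beta$. In both versions, (11) and (18) yield
$$\|\tilde b-Ax'_m\|\le\delta+\delta\sqrt{\beta/\alpha}+C_0\chi\eta_\beta, \tag{21}$$
with a constant $C_0\ge1$ depending only on $n$.

The key observation is that $\eta_\beta$ cannot be large on many scales. Indeed, $\beta\Psi'(\beta)=(2n-1)\eta_\beta^2$, so
$$\int_0^\alpha\eta_\beta^2\,\frac{d\beta}\beta\le\Psi(\alpha)\le4\delta^2 .$$
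Let $L=(2C_0+1)^2\chi^2/(\tau-1)^2$. There is then $\beta\in[\alpha e^{-2L},\alpha e^{-L}]$ with $\eta_\beta\le2\delta/\sqrt L$. For this $\beta$ we have $\chi\eta_\beta\le(\tau-1)\delta$. Since $e^{-L/2}\le L^{-1/2}$, the right hand side of (21) is at most $\tau\delta$. Hence $j\le m$.

In both versions $\|\tilde b-A\hat x_j\|\le\tau\delta$, because $\tilde x-\hat x_j=\lambda Q(\tilde x-x_j)$ for $j\geq1$. Using (11) if $j=m$ and (13) if $j<m$, followed by (17), we obtain
$$\|\hat x_j-x\|_\beta\le C\tau\delta .$$
As $\|\cdot\|_\alpha\le e^L\|\cdot\|_\beta$, this and (3) give (19).

For the second version it remains to bound $x_j-\hat x_j$. By (2) and $t(t+\alpha)\le(t+\lambda)^2$,
$$\|x_j-\hat x_j\|_\alpha\le\|\tilde b-Ax_j\|\le\tau\delta .\qquad∎$$

**Remark 8.** If an upper bound $\bar\chi\ge\chi$ is known, the choice $\tau=1+\bar\chi$ reduces the right hand side of (19) to $C\bar\chi\delta$.

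## 5 The choice of $H$ and $\lambda$

We now estimate $\chi_\alpha$. From here on, $C$ denotes absolute constants.

**Proposition 9.** *For every $\alpha>0$ the following statements hold.*

1. *$\chi_\alpha\le\kappa(H)$.*
2. *Suppose that $g$ is positive and nonincreasing, $0<a_1\le a_2$, and*
$$a_1\|g(H^TH)u\|\le\|Au\|\le a_2\|g(H^TH)u\|\quad\text{for all }u. \tag{22}$$
*Then $\chi_\alpha\le a_2/a_1$.*
3. *For nonsingular $U$ and $W$, replacing $(A,H)$ by $(UAW,HW)$ multiplies $\chi_\alpha$ by at most $\kappa(W)\max\{1,\|U\|\}\max\{1,\|U^{-1}\|\}$.*
4. *Let $H$ be a positive multiple of $\operatorname{tridiag}(-1,2,-1)$. For $k\ge1$ let $\mathcal P_k$ be the orthogonal projector onto the vectors $(p(1),\dots,p(N))^T$ with $\deg p<k$. Then*
$$\chi_\alpha\le Ck^4\Big(1+\|A(I-\mathcal P_k)\|\,\|H^{-1}\|/\sqrt\alpha\Big).$$

**Proof.** Both $Z_\alpha^{-1}$ and $Y_\alpha$ are monotone in the pair $(A^TA,\alpha H^TH)$, and both transform by congruence when the pair does. This gives Part 3. Part 1 follows from $Y_\alpha\preceq\alpha H^TH\preceq Z_\alpha^{-1}$.

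For Part 2, monotonicity gives
$$\|Y_\alpha\|\le\max_\sigma\min\{a_2^2g(\sigma)^2,\alpha\sigma\},\qquad\|Z_\alpha\|^{-1}\ge\min_{\sigma'}\max\{a_1^2g(\sigma')^2,\alpha\sigma'\},$$
where $\sigma$ and $\sigma'$ run over the eigenvalues of $H^TH$. Compare the second entries if $\sigma\le\sigma'$, and the first entries otherwise.

For Part 4 we first show that
$$\|H^{-1}\|\,\|p\|\le Ck^4\|H^{-1}p\|\qquad\text{for }p\in\operatorname{range}\mathcal P_k . \tag{23}$$
We may take $H=\operatorname{tridiag}(-1,2,-1)$, so that $\|H\|\le4$ and $\|H^{-1}\|\le(N+1)^2/4$. The vector $H^{-1}p$ samples a polynomial $w$ of degree at most $k+1$ that vanishes at $0$ and $N+1$. The $L^2$ Markov inequality [6] states that, on polynomials of this degree, differentiation in $L^2(0,N+1)$ has norm at most $\vartheta=Ck^2/(N+1)$.

If $\vartheta>1/4$, then $\|p\|\le64\vartheta^2\|H^{-1}p\|$. If $\vartheta\le1/4$, then
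$$\big|\,\|H^{-1}p\|^2-\|w\|_{L^2}^2\big|\le\int_0^{N+1}|(w^2)'|\le\tfrac12\|w\|_{L^2}^2 .$$
Since $p(i)=-\int_{-1}^1(1-|y|)w''(i+y)\,dy$, we get $\|p\|\le\|w''\|_{L^2}\le\sqrt2\,\vartheta^2\|H^{-1}p\|$. This proves (23).

Now let $y^TY_\alpha^{-1}y\le1$ and $\epsilon_k=\|A(I-\mathcal P_k)\|$. Then $\|A^{-T}y\|\le1$ and $\|H^{-1}y\|\le\sqrt\alpha$. The first of these gives $\|y-\mathcal P_ky\|\le\epsilon_k$. Applying (23) to $\mathcal P_ky$, we find
$$\|H^{-1}\|\,\|y\|\le Ck^4\big(\sqrt\alpha+\|H^{-1}\|\epsilon_k\big).$$
The maximum of $\|y\|$ is $\|Y_\alpha\|^{1/2}$, and $\|Z_\alpha\|^{1/2}\le\|H^{-1}\|/\sqrt\alpha$. Part 4 follows. ∎

**Remark 10.** When $g$ is a negative power, (22) is the usual Hilbert scale condition [13]. It does not require $A^TA$ and $H^TH$ to commute. Part 4 applies to midpoint discretizations of a kernel analytic on a closed square, such as the problem SHAW used in [2]. There $\epsilon_k$ decays geometrically, uniformly in $N$. Hence $\chi_\alpha=O\big(\log^4(2+\|H^{-1}\|^2/\alpha)\big)$, with a constant depending on the kernel.

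**Remark 11.** The bounds (16) and (19) do not depend on $\lambda\ge\alpha$. A larger shift only increases the bound on the number of steps, which agrees with the insensitivity to $\lambda$ reported in [2]. Condition (20) holds whenever $\lambda\ge\alpha^{1/3}(\|A\|\|H^{-1}\|)^{4/3}$. It is therefore satisfied by any fixed $\lambda$ once $\delta$ is small.

**Remark 12.** Orthogonalizing in the inner product defined by $H^TH$ amounts to applying RAT to the pair $(AH^{-1},I)$, whose index is $1$. The change of variables preserves (15) and the norm $\|\cdot\|_\alpha$. The corrected iterates of that variant therefore satisfy (19) with $\chi=1$, for all nonsingular $A$ and $H$. The losses exhibited below are thus caused by the inner product alone.

## 6 Worst-case examples

Call a problem *admissible* for $\lambda$ if $\|Hx\|\le E$, $\|e_b\|\le\delta$, and both $\lambda\ge\alpha$ and (20) hold with $\alpha=\delta^2/E^2$.

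**Theorem 13.** *There is an absolute constant $c_*>0$ such that the following statements hold for every $\lambda>0$.*

1. *For every $\bar\chi\ge1/c_*$ there is an admissible problem with $\sup_{\beta>0}\chi_\beta\le\bar\chi$ for which, at every regular step,*
$$\min\{\|x_m-x\|,\|\hat x_m-x\|\}\ge c_*\bar\chi\,\omega(\delta,E).$$
2. *For every $\tau>1$ and $\bar\chi\ge\tau/c_*$ there is an admissible problem with $\sup_{\beta>0}\chi_\beta\le\kappa(H)\le\bar\chi$ for which both stopping rules of Theorem 7 give an error of at least*
$$c_*\tau^{-3}\exp(c_*\bar\chi^2/\tau^2)\,\omega(\delta,E).$$

*In both examples $d=N$, and no odd step $m<N$ is regular.*

**Proof.** *The construction.* Number the coordinates $0,\dots,N-1$, and interpret coordinates and basis vectors with index $N$ as zero. Given a vector $c$ with positive entries, define the bidiagonal matrix $T$ and the vectors $w_j$, $z^{(m)}$ by
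$$(Tz)_j=\frac{16^{-j}z_j-16^{-j-1}z_{j+1}}{c_j},\qquad w_j=c_j^2\sum_{i\le j}16^ie_i,\qquad z^{(m)}=\sum_{j<m}w_j .$$
Then
$$T^Tc=e_0,\qquad Tw_j=c_je_j,\qquad T^TTw_j=16^{-j}e_j-16^{-j-1}e_{j+1}. \tag{24}$$

For $h\ge1$ and $a\in\{1,4\}$, define an upper triangular matrix $H$ by $He_0=e_0$ and
$$He_m=\begin{cases}a^mh\,(e_m-16e_{m-1}),&m\text{ odd},\\ a^m\big(e_m+h(e_{m-1}-16e_{m-2})\big),&m\ge2\text{ even}.\end{cases}$$
Thus $H=F_1\operatorname{diag}(1,h,1,h,\dots)F_2D$ with $D=\operatorname{diag}(a^j)$. Here $F_1$ maps $e_m$ to $e_m-16e_{m-1}$ for odd $m$, $F_2$ maps $e_m$ to $e_m+e_{m-1}$ for even $m\ge2$, and both fix the other basis vectors. The matrices $D^{-1}F_iD$ are block diagonal, with fixed unit triangular blocks of order at most two. Hence $W=D^{-1}H$ satisfies
$$\|W\|\le Ch,\qquad\|W^{-1}\|\le C. \tag{25}$$

For $\lambda>\|T\|^2$ put
$$U=(I-TT^T/\lambda)^{-1/2},\qquad A=UTH,\qquad\tilde b=U^{-1}c .$$
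Then $v=e_0$ and $S=H^{-1}T^TTH$, independently of $\lambda$. This $S$ is an unreduced upper Hessenberg matrix, so $d=N$ and $K_m(S,v)=\operatorname{span}\{e_0,\dots,e_{m-1}\}$.

For $1\le m<N$, the Galerkin condition on $z=Hy_m$ says that $z\in\operatorname{span}\{w_0,\dots,w_{m-1}\}$ and that $e_0-T^TTz$ is a multiple of $He_m$. By (24), the functional $y\mapsto\sum16^iy_i$ equals $1$ on every such residual. It vanishes on $He_m$ exactly when $m$ is odd. So the odd steps are not regular, while at the even steps the solution is unique. Using (24) we verify that
$$Hy_m=z^{(m)}+\frac h{16}\,w_{m-2}\quad(2\le m<N,\ m\text{ even}),\qquad Hy_N=z^{(N)} . \tag{26}$$

Put $y_0=0$. As $\lambda\to\infty$, we have $U\to I$, and both $x_m$ and $\hat x_m$ tend to $y_m$. Since $U\succeq I$, the value of $\omega$ for $A$ is at most its value for $TH$. Part 3 of Proposition 9 controls $\chi_\beta$ uniformly in $\beta$, and the two lower bounds on $\lambda$ hold eventually.

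It therefore suffices to prove the estimates for $TH$, $c$ and the vectors $y_m$, with strict inequalities for the noise level and the failed stopping tests. They then hold, up to a constant factor, for all large $\lambda$. The scaling $(H,E,\lambda)\mapsto(\sigma H,\sigma E,\lambda/\sigma^2)$ produces any prescribed shift.

*Part 1.* For a large integer $l$, take
$$a=4,\quad N=2l+1,\quad h=2^l,\quad\xi_j=4^j2^{|j-l|},\quad c_j=4^{-j}\xi_j^{1/2},\quad Hx=z^{(l)} .$$
The $\xi_j$ increase, and $c_{j+1}^2\le c_j^2/2$. Since $\|w_j\|\le\frac{16}{15}\xi_j$, we have $\|Hx\|\le E:=2\cdot4^l$. The noise $\sum_{j\ge l}c_je_j$ has norm less than $\delta:=2^{1-l}$.

We can write $TD=(I-J)\operatorname{diag}(\xi_j^{-1/2})$, where $J$ has the entries $c_{j+1}/c_j$ on its superdiagonal and $\|J\|\le2^{-1/2}$. The pair $(TD,D)$ therefore satisfies (22) with absolute constants. As $(TH,H)=(TDW,DW)$, Proposition 9 and (25) give $\chi_\beta\le Ch$ for all $\beta$.

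Suppose that $\|Hu\|\le E$ and $\|THu\|\le\delta$, and put $y=Wu$. The first constraint gives $\sum_{j\ge l}y_j^2\le4$. The second gives $\sum_{j<l}y_j^2\le C$, because $\xi_j\le4^l$ for $j<l$. By (25), $\omega(\delta,E)\le C$.

For even $k$, the definition of $H$ gives $u_k=\ell_k(Hu)$, where $\ell_k(z)=4^{-k}(z_k+16z_{k+1})$. The numbers $\ell_k(w_j)$ are nonnegative, vanish for $j<k$, and satisfy
$$\ell_k(w_k)=2^{|k-l|},\qquad\sum_j\ell_k(w_j)\le258\cdot2^{|k-l|}.$$
Taking $k=0$ gives $\|y_0-x\|\ge h$, and taking $k=2l$ gives $\|y_N-x\|\ge h$. At every other regular step, $k=m-2$ and (26) give
$$\|y_m-x\|\ge(h/16-258)\,2^{|k-l|}\ge h/32$$
for large $l$. Choosing $2^l$ comparable to a sufficiently small fixed multiple of $\bar\chi$ proves Part 1.

*Part 2.* For $N\ge2$, take
$$a=1,\quad h=32\tau\sqrt N,\quad c_0=2\tau,\quad c_j=N^{-1/2}\ (j\ge1),\quad Hx=w_0 .$$
Then $\|Hx\|=E:=4\tau^2$, and the noise has norm less than $\delta:=1$. By (25), $\kappa(H)\le C_1\tau\sqrt N$ with an absolute constant $C_1$.

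At step $0$ the residual norm is at least $2\tau$. At a regular step $2\le m<N$, component $m-2$ of $c-THy_m$ has modulus $hc_{m-2}/16\ge2\tau$, by (26). So the iteration stops only at $m=N$.

The last component of $H(y_N-x)$ is $16^{N-1}/N$, while $\omega(\delta,E)\le\|H^{-1}\|E$. Hence
$$\frac{\|y_N-x\|}{\omega(\delta,E)}\ge\frac{16^{N-1}}{4\tau^2N\kappa(H)}\ge\frac{16^{N-1}}{4C_1\tau^3N^{3/2}} .$$
The choice $N=\lfloor\bar\chi^2/(C_1\tau)^2\rfloor$ completes the proof. ∎

## 7 Conclusions

RAT can regularize even when the pole of $f$ lies in the field of values of $Q$. For the shifts covered above and solutions with $\|Hx\|\le E$, the worst-case cost of its Euclidean inner product is of order $\chi$ for the best iterate, and $\exp(\Theta(\chi^2))$ for the discrepancy principle with a fixed threshold. Under the link condition (22), both costs are constants independent of the discretization. When nothing is known about $\chi$, Remark 12 shows how to avoid them.

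The analysis does not cover singular regularization matrices, and we do not claim that the dependence of (19) on $\tau$ is sharp as $\tau\to1$. Nor does it explain the absence of semi-convergence in some experiments of [2]. In exact arithmetic the last iterate is $A^{-1}\tilde b$, so a stopping rule remains necessary.
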